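# One Round per Device: A Tight Linear Speedup Analysis of Nesterov FedAvg under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) aims at a linear speedup in the number of participating devices with as little communication as possible. For smooth convex problems with $K$ active devices and $T$ local steps, the best known guarantee needs about $(KT)^{1/4}$ communication rounds. It is attained by accelerated minibatch SGD, which takes no local steps, and it is optimal when only the variance of the gradient noise is bounded. We show that the answer is different for isotropic Gaussian noise, and more generally for noise that is sub-Gaussian in every direction. In high dimension and for large $T$, the optimal error after $R$ rounds is $\tilde\Theta(1/\sqrt{T\min\{K,R\}})$. Thus $\tilde\Theta(K)$ rounds are necessary and sufficient for linear speedup. The upper bound is attained by Federated Averaging with a proximal term and Nesterov momentum at the server. It needs neither higher-order smoothness nor reuse of samples, and it extends to heterogeneous data and partial participation. The lower bound holds for all randomized algorithms, on problems whose sample losses are smooth and convex. We also give the corresponding results for strongly convex problems.

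## 1. Introduction

In federated learning, many devices train one model while a central server coordinates them and the data stay local. Communication is the scarce resource. Federated Averaging (FedAvg) (McMahan et al., 2017) therefore lets each of $K$ active devices take $E$ stochastic gradient steps between communications. After $R$ rounds and $T=RE$ steps, one hopes for the error $O(1/\sqrt{KT})$ that a single machine would reach with all $KT$ gradients. This property is called *linear speedup*.

Qu et al. (2023) proved linear speedup for FedAvg and a Nesterov variant. For convex problems with full participation, both of their results use $O((KT)^{3/4})$ rounds, so momentum brings no provable saving. Attempts to find the least possible number of rounds face two obstacles.

1) **Local noise creates bias.** On a non-quadratic objective, gradient noise shifts the mean of the local iterates. Averaging over devices does not remove the shift (Glasgow et al., 2022), and accelerated methods accumulate such errors (Devolder et al., 2014).

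2) **A worst-case barrier.** If only the variance is bounded, no algorithm beats the better of accelerated minibatch SGD and single-machine accelerated SGD, up to logarithms (Woodworth et al., 2021). Linear speedup then takes $\tilde\Theta((KT)^{1/4})$ rounds.

The oracle behind this barrier puts all its noise into rare spikes along a direction chosen according to the query. It is not the gradient of a smooth convex loss, and Woodworth et al. (2021) asked whether the barrier persists for such gradients. To our knowledge, the answer was unknown even for gradients with additive Gaussian noise. Must the number of rounds grow polynomially with $T$? Could a constant number suffice? Can momentum and local steps together beat both baselines? We answer these questions for Gaussian and sub-Gaussian noise.

| Method | Rounds for linear speedup |
|---|---|
| FedAvg and Nesterov FedAvg (Qu et al., 2023) | $O((KT)^{3/4})$ |
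| FedAvg (Woodworth et al., 2020) | $O(K^{3/2}T^{1/2})$ |
| FedAc (Yuan and Ma, 2020) | $\tilde O(K^{3/4}T^{1/4})$ |
| Accelerated minibatch SGD (Lan, 2012) | $O((KT)^{1/4})$ |
| **Proximal Nesterov FedAvg (Theorems 1 and 2)** | $O(K\log^2T)$ |
| **Any algorithm (Theorem 4)** | $\Omega(\min\{K,(KT)^{1/4}\})$ |

*Table 1: Smooth convex objectives, identical data distributions, full participation, Gaussian or sub-Gaussian noise, and large $T$. Problem constants are omitted.*

### 1.1 Our Contributions

First, we show that a Nesterov accelerated FedAvg achieves linear speedup in $O(K\log^2T)$ rounds. The reason is that, under isotropic noise, the leading bias of local SGD is the gradient of a fixed potential. It changes the objective slightly but does not accumulate under momentum.

Second, we prove that no algorithm does better, up to logarithms. The hard problem has sample losses $F(w)+\langle\xi,w\rangle$ with Gaussian $\xi$, so the bound applies to statistical learning with smooth convex losses. The same problem can be solved with linear speedup in two rounds if samples may be reused. Fresh samples are therefore strictly weaker than reusable ones.

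Third, for strongly convex problems with condition number $\kappa$, we show that the optimal error is $\tilde\Theta(1/(T\min\{K,R\}))$ for $R$ between a logarithmic threshold and $\sqrt\kappa/90$.

Our upper bounds need the noise to be spread over directions. They do not settle the question of Woodworth et al. (2021) for smooth convex losses with arbitrary noise covariance.

### 1.2 Connections with Distributed Optimization and Sampling

Earlier ways around the barrier use quadratic objectives (Woodworth et al., 2020), Lipschitz Hessians (Yuan and Ma, 2020), or repeated access to samples (Wang et al., 2017). Spiridonoff et al. (2021) obtain linear speedup with $O(K)$ rounds for strongly convex problems, with constants that depend on $\kappa$.

The closest recent work is Novoselov et al. (2026), on the interpolation regime. They accelerate on Moreau envelopes computed by reusing samples, and they leave the fresh-sample case open. The communication term in their fresh-sample lower bound is at most of order $1/(RT)$. Ours is of order $1/\sqrt{RT}$ and concerns noise that does not vanish at the optimum.

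Our algorithm combines known parts: the proximal term of FedProx (Li et al., 2020) and server-side Nesterov momentum, as in DiLoCo (Douillard et al., 2023). The potential in the analysis is the local entropy of Chaudhari et al. (2017). We adapt the free-energy analysis of Langevin dynamics by Durmus et al. (2019) to show that local SGD is an inexact oracle for it, in the sense of Devolder et al. (2014). Correcting a noise covariance by injected noise also comes from sampling (Ahn et al., 2012).

The lower bound uses a randomly rotated chain (Nesterov, 2004; Woodworth and Srebro, 2016) and a wall function in the spirit of Bubeck et al. (2019). The new feature is that the gradient noise itself pushes a device into the wall.

## 2. Setup

We consider
$$\min_{w\in\mathbb R^d}\ F(w)=\frac1N\sum_{k=1}^NF_k(w).$$
In each of $R$ rounds, $K\le N$ devices are sampled uniformly without replacement. Each makes $E$ sequential queries. A query at $w$ on device $k$ returns $\nabla F_k(w)+\xi$ with fresh noise $\xi$. We write $T=RE$.

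In the lower bounds, a query may be any function of the algorithm's random seed, all answers from earlier rounds, and the device's own answers in the current round. The output may depend on everything.

### 2.1 The Proximal Nesterov FedAvg Algorithm

Let $\Pi$ be the projection onto $\{w:\|w\|\le B\}$, and start from $v_0=z_0=0$. In round $r<R$ the server broadcasts
$$y_r=(1-\beta_r)v_{r-1}+\beta_rz_{r-1},\qquad\beta_r=\frac2{r+1}.$$
In the last round it broadcasts $y_R=v_{R-1}$. Each active device sets $w_0^k=y_r$ and computes
$$w_{t+1}^k=w_t^k-\alpha\big(g_{t,k}+\lambda(w_t^k-y_r)\big),\qquad\bar w^k=\frac2E\sum_{t=E/2}^{E-1}w_t^k,\tag{1}$$
where $g_{t,k}$ is the stochastic gradient at $w_t^k$. The server averages the $\bar w^k$ to obtain $\hat w_r$. For $r<R$ it updates
$$z_r=\Pi\big(z_{r-1}-\eta r\lambda(y_r-\hat w_r)\big),\qquad v_r=(1-\beta_r)v_{r-1}+\beta_rz_r.\tag{2}$$
The output is $\hat w_R$. Unlike in Qu et al. (2023), the momentum acts between rounds and does not tend to zero.

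### 2.2 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $F_k$ is convex and $L$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le B$.

**Assumption 2 (Heterogeneity).** $\|\nabla F_k(w)-\nabla F(w)\|\le\zeta$ for all $k$ and $w$.

**Assumption 3 (Gaussian noise).** $\xi\sim\mathcal N(0,\frac{\sigma^2}dI)$.

**Assumption 4 (Spread noise).** The law of $\xi$ may depend on $k$ and $w$. It satisfies $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top\preceq\frac{\sigma^2}dI$ and $\mathbb E\|\xi\|^4\le16\sigma^4$.

Assumption 4 is weaker than Assumption 3. It holds whenever $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/(2d)}$ for all $u$, which is what we mean by sub-Gaussian. Under either assumption the total variance is at most $\sigma^2$, and linear speedup means error $O(\sigma B/\sqrt{KT})$.

Let $\zeta_K=\zeta$ if $K<N$ and $\zeta_K=0$ if $K=N$. Given a logarithmic factor $\ell$ and a distance $D$, we set
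$$\lambda=\frac{4\ell LR}E+\frac RD\Big(\zeta+\frac{\ell\sigma}{\sqrt E}\Big),\qquad\alpha=\frac\ell{\lambda E},\qquad\eta=\min\Big\{\frac1{4\lambda},\frac D{\sqrt{VR^3}}\Big\},\tag{3}$$
where $V=(8+2\ell/R^2)\sigma^2/(KE)+4\zeta_K^2/K$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

## 3. Linear Speedup Analysis of Nesterov Accelerated Federated Averaging

This section states the upper bounds. Their proofs are in Appendix B.

### 3.1 Convex Smooth Objectives

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold. Set $\ell=4\log T$ and $D=B$. If $R\ge2$ and $E\ge4\ell R$ is even, then*
$$\mathbb EF(\hat w_R)-F^*=O\Big(\frac{\sigma B}{\sqrt{KT}}+\frac{\ell\sigma B}{\sqrt{RT}}+\frac{\ell LB^2}T+\frac{\zeta B}R+\frac{\zeta_KB}{\sqrt{KR}}\Big).\tag{4}$$

**Proof sketch.** Update (1) is a Langevin chain. We show that $\lambda(y_r-\mathbb E\bar w^k)$ is an inexact gradient of a potential that does not change between rounds. The potential differs from the Moreau envelope of $F_k$ by $\tilde O(\alpha\sigma^2)$, and this cost is paid once. The inexactness, which momentum multiplies by $R$, is only $O((L+\lambda)\alpha^2\sigma^2)$. Treating the whole $\alpha\sigma^2$ as inexactness would give the single-machine rate $\sigma B/\sqrt T$.

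For other noise, a device replaces each gradient by a *corrected gradient*. It draws $g_1,\dots,g_b$ at the same point, draws $Z\sim\mathcal N(0,I)$, and uses
$$\frac1b\sum_{i=1}^bg_i+\frac1{\sqrt b}\Big(\frac{\sigma^2}dI-\hat\Sigma\Big)_+^{1/2}Z,\qquad\hat\Sigma=\frac1b\sum_{i=1}^{b/2}(g_{2i}-g_{2i-1})(g_{2i}-g_{2i-1})^\top.\tag{5}$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. We take $b$ to be the least even integer with $22(d/b)^{1/4}\log(eb)\le1/R$, so $b=\tilde O(dR^4)$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $\ell=4\log T$, $D=B$, $R\ge2$ and $E\ge8\ell bR$. Run the algorithm with $2\lfloor E/(2b)\rfloor$ corrected gradients per round and with $\sigma/\sqrt b$ in place of $\sigma$. Then (4) holds with the term $\ell LB^2/T$ multiplied by $b$.*

**Linear speedup.** Suppose $\zeta=0$ and $T\ge K(b\ell LB/\sigma)^2$, where $b=1$ for Gaussian noise. Then $R\ge K\ell^2$ rounds give error $O(\sigma B/\sqrt{KT})$, with no logarithmic loss. The smoothness constant, and in Theorem 2 the dimension, affect only how large $T$ must be.

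**Communication complexity.** With heterogeneous data and full participation, $O(N\ell^2+(\zeta/\sigma)\sqrt{NT})$ rounds suffice. With partial participation, device sampling adds the last term of (4). We claim optimality only for $\zeta=0$.

### 3.2 Strongly Convex and Smooth Objectives

**Theorem 3.** *Let Assumptions 1 and 3 hold with $\zeta=0$, and let $F$ be $\mu$-strongly convex. Set $\kappa=L/\mu$, $\ell=4\log(T+\mu BT^2/\sigma)$ and $J=\lceil\ell\rceil$. Suppose $R\ge2J$, $E\ge4R$ is even, and $T\ge C\ell^2\kappa$ for a large absolute constant $C$. Then the algorithm, run in $J$ stages of $\lfloor R/J\rfloor$ rounds, returns $\hat w$ with*
$$\mathbb EF(\hat w)-F^*=O\Big(\frac{\ell\sigma^2}{\mu KT}+\frac{\ell^4\sigma^2}{\mu RT}\Big).$$

The required number of rounds has no polynomial dependence on $\kappa$. Accelerated minibatch SGD needs about $\sqrt\kappa$ rounds.

## 4. Lower Bounds for All Federated Algorithms

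The hard problems in this section have identical devices and satisfy Assumptions 1 and 3. The proofs are in Appendix C.

### 4.1 Convex Smooth Objectives

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $d\ge CR^3\log(2KT)$. For every randomized algorithm there is a problem on which its output satisfies*
$$\mathbb EF(\hat w)-F^*=\Omega\Big(\min\Big\{LB^2,\frac{\sigma B}{\sqrt{KT}}\Big\}+\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{RT}}\Big\}\Big).$$

**Proof sketch.** The objective hides a chain of $\Theta(R)$ directions. A query reveals the next direction only if its unexplained part has correlation $\Omega(1/\sqrt R)$ with the current one. A single device cannot reach this correlation from $E$ noisy gradients, and rescaling the query does not help. So each new direction costs one communication.

**Corollary 1.** *Let $\zeta=0$, $d\ge CR^3\log(2KT)$, $T\ge2$ and $\sigma\le LB\sqrt{KT}$. Suppose $T\ge K(b\ell LB/\sigma)^2$, where $\ell=4\log T$, and $b=1$ under Assumption 3 while $b$ is as in Theorem 2 under Assumption 4. Then the minimax error is, up to a factor $O(\log T)$,*
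$$\frac{\sigma B}{\sqrt{KT}}+\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{RT}}\Big\}.$$
*Put $R_{\rm mb}=(LB/\sigma)^{1/2}(KT)^{1/4}$. Linear speedup requires $R=\Omega(\min\{K,R_{\rm mb}\})$, and it is achieved once $R\ge\min\{K\ell^2,R_{\rm mb}\}$.*

**Comparison with related works.** The rate of Woodworth et al. (2021) has $\sigma B/\sqrt T$ where Corollary 1 has $\sigma B/\sqrt{RT}$. In their setting, an algorithm with fewer than about $T^{1/4}$ rounds gains nothing from having more than one device. Here it can make effective use of about $R$ devices, and no more.

**Fresh and reused samples.** Suppose a device could differentiate one loss $F(w)+\langle\xi,w\rangle$ at many points. It would then know $\nabla F(w)-\nabla F(0)$ exactly. One round could estimate $\nabla F(0)$, and a second could run accelerated gradient descent on one device. The error would be $O(\sigma B/\sqrt{KE}+LB^2/E^2)$. For large $E$, Theorem 4 shows that two rounds with fresh samples are worse by a factor $\Omega(\sqrt K)$.

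### 4.2 Strongly Convex and Smooth Objectives

**Theorem 5.** *Let $d\ge CR^3\log(2KT)$, $R\le\sqrt\kappa/90$ and $B\ge\sigma/(\mu\sqrt T)$. For every randomized algorithm there is a $\mu$-strongly convex problem on which*
$$\mathbb EF(\hat w)-F^*=\Omega\Big(\frac{\sigma^2}{\mu T\min\{K,R\}}\Big).$$

This matches Theorem 3 up to logarithms.

## 5. Concluding Remarks

For Gaussian and sub-Gaussian gradient noise and long horizons, the best possible speedup from $K$ devices and $R$ rounds is $\min\{K,R\}$, up to logarithms. Local SGD with a proximal term and Nesterov momentum at the server attains it.

Three questions remain. For smooth convex losses with arbitrary noise covariance, the optimal rate now lies between Theorem 4 and the upper bound of Woodworth et al. (2021), and we do not close this gap. We also do not resolve the fresh-sample question of Novoselov et al. (2026) under interpolation. Finally, the horizon required by Theorem 2 is a large polynomial in $d$ and $R$, which we have not tried to optimize.

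## Appendix A. Additional Notations and Technical Lemmas

Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment, and let $W_2$ be the Wasserstein distance. Write $H(\pi)=\int\pi\log\pi$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We use the following published facts.

**(F1)** (Durmus et al., 2019, Lemma 5.) If $\nu,\pi\in\mathcal P_2$, $H(\pi)<\infty$ and $\nu_t=\nu*\mathcal N(0,2tI)$, then
$$2t\,(H(\nu_t)-H(\pi))\le W_2^2(\nu,\pi)-W_2^2(\nu_t,\pi).$$

**(F2)** (Zhai, 2018.) If $X_1,\dots,X_b$ are i.i.d. and centered, with covariance $\Sigma$ and $\|X_i\|\le M$, then
$$W_2\Big(b^{-1/2}\sum_iX_i,\ \mathcal N(0,\Sigma)\Big)\le5M\sqrt{d/b}\,\log(eb).$$

**(F3)** (Powers and Størmer, 1970.) If $A,A'\succeq0$, then $\|A^{1/2}-A'^{1/2}\|_F^2\le\operatorname{tr}|A-A'|\le\sqrt d\,\|A-A'\|_F$.

**(F4)** (Ball, 1997.) If $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(|\langle u,x\rangle|>t\|x\|)\le2e^{-mt^2/2}$.

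**(F5)** (Lan, 2012.) After $n$ steps with variance $\sigma^2$, accelerated SGD has error $O(LB^2/n^2+\sigma B/\sqrt n)$.

## Appendix B. Proof of Convergence Results

Call the noise *$\omega$-Gaussian* if, at every query, it has mean zero and its law is within $W_2$-distance $\omega\sigma$ of $\mathcal N(0,\sigma^2I/d)$. For a center $y$, define
$$U_{k,y}(w)=F_k(w)+\tfrac\lambda2\|w-y\|^2,\qquad M_k(y)=\min_wU_{k,y}(w).$$

Throughout, $\alpha(L+\lambda)\le1/2$ and $\alpha\lambda E=\ell\ge2$. The map $w\mapsto w-\alpha\nabla U_{k,y}(w)$ is then $(1-\alpha\lambda)$-Lipschitz. So with exactly Gaussian noise, the chain (1) has a unique stationary law $\nu_{k,y}\in\mathcal P_2$. Let $m_k(y)$ be its mean, and put
$$G_k(y)=\lambda(y-m_k(y)),\qquad s^2=\lambda\alpha\sigma^2=\ell\sigma^2/E.$$

We state four lemmas, derive the theorems, and then prove the lemmas.

**Lemma 1 (Local SGD is an inexact gradient oracle).** *Let $\Delta=\frac{\alpha\sigma^2}4\log(1+\frac L\lambda)$ and $\delta=\frac12(L+\lambda)\alpha^2\sigma^2$. There are functions $\Phi_k$ and $\varphi_k$ such that $M_k\le\Phi_k\le M_k+\Delta$ and, for all $u$ and $y$,*
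$$-\delta\le\Phi_k(u)-\varphi_k(y)-\langle G_k(y),u-y\rangle\le\tfrac\lambda2\|u-y\|^2.\tag{6}$$

Let $\Phi,\varphi,G$ denote the averages over all $N$ devices. They also satisfy (6).

**Lemma 2 (One round).** *Let the noise be $\omega$-Gaussian with $\omega\le1$. Run (1) from a center $y$ with $\|y\|\le B$, and put $\hat G_k=\lambda(y-\bar w^k)$. Then:*

*(a) $\|\mathbb E\hat G_k-G_k(y)\|\le\varepsilon:=e^{-\ell/2}(2\lambda B+\zeta+s)+\omega s$.*

*(b) $\operatorname{Var}\hat G_k\le8\sigma^2/E+2\omega^2s^2$.*

*(c) $\|G_k(y)-G_j(y)\|\le2\zeta$ for all $j,k$.*

*(d) The average $\hat w$ over active devices satisfies $\mathbb EF(\hat w)\le\Phi(y)+8\lambda B^2e^{-\ell/2}+3\zeta^2/\lambda+8\alpha\sigma^2$.*

**Lemma 3 (Server progress).** *Suppose $\lambda(y_r-\hat w_r)=G(y_r)+n_r+e_r$, where $\|e_r\|\le\varepsilon$ and, given the past, $n_r$ has mean zero and second moment at most $V$. If $\mathbb E\|z_0-w^*\|^2\le D^2$ and $\eta$ is as in (3), then*
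$$\mathbb E\Phi(v_{R-1})-\Phi(w^*)\le\frac{8\lambda D^2}{R^2}+3D\sqrt{\frac VR}+R\delta+2B\varepsilon.$$

**Lemma 4 (Corrected gradients).** *Under Assumption 4, the noise of (5) is $\omega$-Gaussian at noise level $\sigma/\sqrt b$, with $\omega=22(d/b)^{1/4}\log(eb)$.*

### B.1 Convex Smooth Objectives

**Proposition 1.** *Start from a possibly random point $v_0=z_0$ in the ball, with $\mathbb E\|z_0-w^*\|^2\le D^2$. Let $\ell\ge4\log(T\max\{1,B/D\})$ and $R\ge2$, and let $E\ge4\ell R$ be even. If the noise is $\omega$-Gaussian with $\omega\le\min\{1,D/B\}/R$, then (4) holds with $D$ in place of $B$.*

*Proof.* By (3), $\alpha L\le1/(4R)$ and $\alpha\lambda=\ell/E\le1/(4R)$. Hence $\alpha R(L+\lambda)\le1/2$. All centers $y_r$ lie in the ball.

Let $e_r$ be the average of $\mathbb E\hat G_k-G_k(y_r)$ over the active devices, with expectations conditional on the past. Then $\|e_r\|\le\varepsilon$ by Lemma 2(a). The remainder $n_r$ is the sum of two centered, uncorrelated terms, one from gradient noise and one from device sampling. By Lemma 2(b,c), its second moment is at most $V$.

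Since $\Phi(w^*)\le F^*+\Delta$, Lemmas 3 and 2(d) give
$$\mathbb EF(\hat w_R)-F^*\le\frac{8\lambda D^2}{R^2}+3D\sqrt{\frac VR}+(R\delta+\Delta+8\alpha\sigma^2)+\frac{3\zeta^2}\lambda+(2B\varepsilon+8\lambda B^2e^{-\ell/2}).$$
We bound the five groups, using $R\sqrt E=\sqrt{RT}$.

- By (3), $\lambda D^2/R^2=4\ell LD^2/T+\zeta D/R+\ell\sigma D/\sqrt{RT}$.
- By the definition of $V$, $D\sqrt{V/R}=O(\sigma D/\sqrt{KT}+\ell\sigma D/\sqrt{RT}+\zeta_KD/\sqrt{KR})$.
- We have $R\delta\le\alpha\sigma^2/4$ and $L/\lambda\le E$. So the third group is $O(\ell\alpha\sigma^2)$, and $\ell\alpha\sigma^2=\ell^2\sigma^2/(\lambda E)\le\ell\sigma D/\sqrt{RT}$.
- By (3), $\zeta^2/\lambda\le\zeta D/R$.
- We have $B^2e^{-\ell/2}\le D^2/R^2$, and both $Be^{-\ell/2}$ and $B\omega$ are at most $D/R$. So the last group is $O(\lambda D^2/R^2+(\zeta+s)D/R)$, and $sD/R\le\ell\sigma D/\sqrt{RT}$. ∎

*Proof of Theorems 1 and 2.* Theorem 1 is the case $D=B$, $\omega=0$. For Theorem 2, Lemma 4 gives $\omega\le1/R$. The number $E'$ of corrected steps lies in $[E/(2b),E/b]$, so $E'\ge4\ell R$. Apply Proposition 1 with $E'$ and $\sigma/\sqrt b$, and note that $(\sigma^2/b)/E'\le2\sigma^2/E$. ∎

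### B.2 Strongly Convex and Smooth Objectives

*Proof of Theorem 3.* Let $R'=\lfloor R/J\rfloor$ and $T'=R'E\ge T/(2J)$. Let $C_0\ge1$ be the constant in Proposition 1, and put
$$a=\frac\sigma{\sqrt{KT'}}+\frac{\ell\sigma}{\sqrt{R'T'}},\qquad D_*=\frac{16C_0a}\mu,\qquad D_j=\max\{2^{-j}B,D_*\}.$$
Stage $j=0,\dots,J-1$ uses $D=D_j$. Stage $0$ starts at the origin, and each later stage starts at the projection of the previous output.

Since $D_*\ge\sigma/(\mu T)$ and $E\ge4R\ge4\ell R'$, the conditions of Proposition 1 on $\ell$ and $E$ hold in every stage. For large $C$ we also have $C_0\ell L/T'\le\mu/16$.

Suppose stage $j$ starts at mean squared distance at most $D_j^2$ from $w^*$. Its expected optimality gap is then at most
$$C_0aD_j+\mu D_j^2/16\le\mu D_j^2/8.$$
By strong convexity, the next stage starts at mean squared distance at most $D_j^2/4\le D_{j+1}^2$.

Finally, $2^{J-1}\ge\mu BT/\sigma$, so $D_{J-1}=D_*$. The last gap is therefore $O(a^2/\mu)$, which is the claimed bound. ∎

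### B.3 Deferred Proofs of Key Lemmas

*Proof of Lemma 1.* Put $\vartheta=\alpha\sigma^2/(2d)$. For $\pi\in\mathcal P_2$ with $H(\pi)<\infty$ and mean $m_\pi$, define
$$\mathcal F_y(\pi)=\mathbb E_\pi F_k+\vartheta\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(y,\tfrac\vartheta\lambda I)\big),\qquad\Phi_k(y)=\inf_\pi\mathcal F_y(\pi).$$
Expanding the Gaussian density gives two identities:
$$\mathcal F_y(\pi)=\mathbb E_\pi U_{k,y}+\vartheta H(\pi)+\text{const},\qquad\mathcal F_y(\pi)=\mathcal J(\pi)+\tfrac\lambda2\|m_\pi-y\|^2.\tag{7}$$
Here $\mathcal J(\pi)=\mathcal F_{m_\pi}(\pi)$ does not depend on $y$.

*Step 1: comparison with $M_k$.* Jensen's inequality gives $\mathcal J(\pi)\ge F_k(m_\pi)$, so $\Phi_k\ge M_k$. Now let $p$ minimize $U_{k,y}$ and take $\pi=\mathcal N(p,\frac\vartheta{L+\lambda}I)$. Then
$$\mathcal J(\pi)\le F_k(p)+\frac{\vartheta d}2\Big(\frac L{L+\lambda}+\frac\lambda{L+\lambda}-1+\log\frac{L+\lambda}\lambda\Big)=F_k(p)+\Delta.$$
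Hence $\Phi_k\le M_k+\Delta$.

*Step 2: an inequality for the stationary law.* Write $U=U_{k,y}$, $\nu=\nu_{k,y}$ and $m=m_k(y)$. For $x'=x-\alpha\nabla U(x)$ and any $u$, the descent lemma and strong convexity give
$$2\alpha(U(x')-U(u))\le(1-\alpha\lambda)\|x-u\|^2-\|x'-u\|^2.$$
Let $\nu'$ be the law of $x'$ when $x\sim\nu$. Integrating against an optimal coupling of $\nu$ and $\pi$ gives
$$2\alpha(\mathbb E_{\nu'}U-\mathbb E_\pi U)\le(1-\alpha\lambda)W_2^2(\nu,\pi)-W_2^2(\nu',\pi).$$
By stationarity, $\nu=\nu'*\mathcal N(0,2\alpha\vartheta I)$. So $H(\nu)$ is finite, and (F1) gives
$$2\alpha\vartheta(H(\nu)-H(\pi))\le W_2^2(\nu',\pi)-W_2^2(\nu,\pi).$$
Smoothness of $U$ gives $\mathbb E_\nu U\le\mathbb E_{\nu'}U+\delta$. Combining these three inequalities, and using $W_2(\nu,\pi)\ge\|m-m_\pi\|$, we obtain
$$\mathcal F_y(\pi)\ge\mathcal F_y(\nu)+\tfrac\lambda2\|m-m_\pi\|^2-\delta.$$
By the second identity in (7), this says
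$$\mathcal J(\pi)\ge\mathcal J(\nu)+\langle G_k(y),m_\pi-m\rangle-\delta.\tag{8}$$

*Step 3: proof of (6).* Define $\varphi_k(y)=\mathcal F_y(\nu)=\mathcal J(\nu)+\|G_k(y)\|^2/(2\lambda)$. The upper bound follows from
$$\Phi_k(u)\le\mathcal F_u(\nu)=\varphi_k(y)+\langle G_k(y),u-y\rangle+\tfrac\lambda2\|u-y\|^2.$$
For the lower bound, add $\frac\lambda2\|m_\pi-u\|^2$ to (8) and minimize the right side over $m_\pi$. This gives
$$\mathcal F_u(\pi)\ge\mathcal J(\nu)+\langle G_k(y),u-m\rangle-\frac{\|G_k(y)\|^2}{2\lambda}-\delta=\varphi_k(y)+\langle G_k(y),u-y\rangle-\delta.$$
Take the infimum over $\pi$. ∎

*Proof of Lemma 2.* Drop the index $k$ from the iterates, and let $p$ minimize $U=U_{k,y}$. The map $\nabla M_k(y)=\lambda(y-p)$ is $\lambda$-Lipschitz, and $\|\nabla M_k(w^*)\|\le\|\nabla F_k(w^*)\|\le\zeta$. Hence
$$\|y-p\|\le2B+\zeta/\lambda.\tag{9}$$

At each step, couple the noise $\xi_t$ optimally, given the past, with $\tilde\xi_t\sim\mathcal N(0,\sigma^2I/d)$. The $\tilde\xi_t$ are i.i.d. Let $\tilde w_t$ be the chain that they drive from $y$. Since $\xi_t-\tilde\xi_t$ is conditionally centered,
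$$\mathbb E\|w_{t+1}-\tilde w_{t+1}\|^2\le(1-\alpha\lambda)\mathbb E\|w_t-\tilde w_t\|^2+\alpha^2\omega^2\sigma^2.$$
Therefore
$$\lambda^2\,\mathbb E\|w_t-\tilde w_t\|^2\le\omega^2s^2\quad\text{for all }t.\tag{10}$$

(a) The same contraction shows that the stationary law has mean squared distance at most $s^2/\lambda^2$ from $p$. Drive a stationary chain with the noise $\tilde\xi_t$. For $t\ge E/2$, contraction and (9) give
$$\lambda\|\mathbb E\tilde w_t-m_k(y)\|\le e^{-\ell/2}(2\lambda B+\zeta+s).$$
Now use (10).

(b) Replace one $\tilde\xi_t$ by an independent copy $\tilde\xi_t'$. The Gaussian version of $\hat G_k$ changes by at most
$$\frac{2\lambda}E\sum_{j\ge0}(1-\alpha\lambda)^j\alpha\|\tilde\xi_t-\tilde\xi_t'\|=\frac2E\|\tilde\xi_t-\tilde\xi_t'\|.$$
By the Efron–Stein inequality, applied coordinatewise, its variance is at most $4\sigma^2/E$. Now use (10).

(c) Run the Gaussian chains of devices $j$ and $k$ with the same noise. Their distance $x_t$ satisfies $x_{t+1}\le(1-\alpha\lambda)x_t+2\alpha\zeta$, so $x_t\le2\zeta/\lambda$. Let $t\to\infty$.

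(d) The noise has second moment at most $4\sigma^2$. Strong convexity and $\|\nabla U(w)\|^2\le2(L+\lambda)(U(w)-U(p))$ give
$$\mathbb E\|w_{t+1}-p\|^2\le(1-\alpha\lambda)\mathbb E\|w_t-p\|^2-\alpha\,\mathbb E[U(w_t)-U(p)]+4\alpha^2\sigma^2.$$
Hence $\mathbb E\|w_{E/2}-p\|^2\le e^{-\ell/2}\|y-p\|^2+4\alpha\sigma^2/\lambda$. Sum the recursion over $E/2\le t<E$. Using $2/(\alpha E)\le\lambda$, convexity and (9), we get
$$\mathbb EU(\bar w^k)\le M_k(y)+8\lambda B^2e^{-\ell/2}+2\zeta^2/\lambda+8\alpha\sigma^2.$$
Since $F-F_k$ is $\zeta$-Lipschitz,
$$F(\bar w^k)\le U(\bar w^k)+(F-F_k)(y)+\zeta^2/(2\lambda).$$
The middle term has mean zero over a uniformly sampled device. Convexity of $F$ and $M_k\le\Phi_k$ complete the proof. ∎

*Proof of Lemma 3.* This is the standard argument for accelerated methods with an inexact oracle. Let $A_r=r(r+1)/2$ and $d_r=z_r-z_{r-1}$. Then
$$A_rv_r=A_{r-1}v_{r-1}+rz_r,\qquad v_r-y_r=\beta_rd_r,\qquad A_r\beta_r^2\le2.$$
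Use the upper bound in (6) at $v_r$, and the lower bound at $v_{r-1}$ and $w^*$:
$$A_r\Phi(v_r)\le A_{r-1}\Phi(v_{r-1})+r\Phi(w^*)+A_r\delta+r\langle G(y_r),z_r-w^*\rangle+\lambda\|d_r\|^2.$$
The projection in (2) gives
$$r\langle G(y_r)+n_r+e_r,z_r-w^*\rangle\le\frac{\|z_{r-1}-w^*\|^2-\|z_r-w^*\|^2-\|d_r\|^2}{2\eta}.$$
Moreover, $-r\langle e_r,z_r-w^*\rangle\le2rB\varepsilon$, and
$$-r\,\mathbb E\langle n_r,z_r-w^*\rangle=-r\,\mathbb E\langle n_r,d_r\rangle\le\eta r^2V+\frac{\mathbb E\|d_r\|^2}{4\eta}.$$
Since $\lambda\le1/(4\eta)$, the total coefficient of $\mathbb E\|d_r\|^2$ is nonpositive. Sum over $r<R$ and divide by $A_{R-1}\ge R^2/4$:
$$\mathbb E\Phi(v_{R-1})-\Phi(w^*)\le\frac{2D^2}{\eta R^2}+\eta VR+R\delta+2B\varepsilon.$$
Substitute the value of $\eta$. ∎

*Proof of Lemma 4.* The noise is centered because $Z$ is independent of the $g_i$. Let $\Sigma=\mathbb E\xi\xi^\top$ and $S=b^{-1/2}\sum_i\xi_i$. Put
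$$A=\tfrac{\sigma^2}dI-\Sigma\succeq0,\qquad\hat A=\big(\tfrac{\sigma^2}dI-\hat\Sigma\big)_+.$$
We must bound the $W_2$-distance from $S+\hat A^{1/2}Z$ to $\mathcal N(0,\Sigma+A)$.

The estimate $\hat\Sigma$ is unbiased, and $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\mathbb E\|\xi_1-\xi_2\|^4/(2b)\le128\sigma^4/b$. Taking the positive part is a projection in the Frobenius norm, so $\|\hat A-A\|_F\le\|\hat\Sigma-\Sigma\|_F$. By (F3), replacing $\hat A$ by $A$ costs at most $\sigma(128d/b)^{1/4}$. The remaining distance is at most $W_2(S,\mathcal N(0,\Sigma))$.

Let $M=\sigma(b/d)^{1/4}$, and let $\xi'$ be $\xi\mathbf 1\{\|\xi\|\le M\}$ minus its mean. Then $\|\xi'\|\le2M$ and $\mathbb E\|\xi-\xi'\|^2\le16\sigma^4/M^2$. Replacing $\xi$ by $\xi'$ in $S$ costs at most $4\sigma^2/M$. Replacing $\Sigma$ by the covariance of $\xi'$ costs at most the same, as one sees from a Gaussian pair with the joint covariance of $(\xi,\xi')$.

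Now apply (F2) to $\xi'$. The total distance is at most
$$\sigma(d/b)^{1/4}\big(128^{1/4}+8+10\log(eb)\big)\le22\sigma(d/b)^{1/4}\log(eb).\qquad∎$$

## Appendix C. Proof of the Lower Bounds

### C.1 The Hard Function

Set
$$n=2R+2,\qquad c=n^{-1/2},\qquad\rho=c/8,\qquad\theta=n^{-3/2}/4\le\rho.$$
Let $u_1,\dots,u_n$ be orthonormal. For $x\in\mathbb R^d$, write $a_j=\langle u_j,x\rangle$, $a_{n+1}=0$ and $t_j=a_j-a_{j+1}$. Let $P_i$ project onto the orthogonal complement of $u_1,\dots,u_{i-1}$. Put $h(x)=\sqrt{1+\|x\|^2}$ and $h_i=h(P_ix)$.

**The wall.** For $0\le i\le n$, define
$$q_i(x)=\min_{z\in\mathbb R^i}\Big\{h\Big(x-\sum_{j\le i}z_ju_j\Big)+\theta\|z\|_1\Big\}.$$
This is an infimal convolution of $h$ with a convex function. So $q_i$ is convex, $1$-Lipschitz and $1$-smooth. Let $e_i=x-\sum_{j\le i}z_ju_j$ be the optimal residual. Then $\nabla q_i(x)=\nabla h(e_i)$ and $q_i\ge h(e_i)\ge h_{i+1}\ge1$. Optimality of $z$ is equivalent to
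$$\langle u_j,e_i\rangle\in\theta\,h(e_i)\,\partial|z_j|\qquad(j\le i).\tag{11}$$
In particular, $|\langle u_j,e_i\rangle|\le\theta h(e_i)$ and $|z_j|\le|a_j|$.

**The chain.** Define
$$\psi(s)=\begin{cases}1,&s\le\frac12,\\1+\frac12(s-\frac12)^2,&\frac12\le s\le\frac32,\\s,&s\ge\frac32,\end{cases}\qquad\chi(s)=\psi(s)-s\psi'(s).$$
Then $\psi$ is convex and $\psi(s)\ge\max\{1,s\}$. Both $\psi'$ and $\chi$ take values in $[0,1]$, and $\chi'=-s\psi''$. The hard function and its truncations, for $1\le i\le n$, are
$$f=-a_1+\sum_{j=1}^ncq_n\,\psi\Big(\frac{t_j}{cq_n}\Big),\qquad f_i=-a_1+\sum_{j<i}cq_i\,\psi\Big(\frac{t_j}{cq_i}\Big)+(n-i+1)cq_i.$$
We also set $f_0=ncq_0$. Note that $f_i$ depends only on $u_1,\dots,u_i$.

With $s_j=t_j/(cq_i)$, we have
$$\nabla f_i=-u_1+\sum_{j<i}\psi'(s_j)(u_j-u_{j+1})+c\,m_i\nabla q_i,\qquad m_i=\sum_{j<i}\chi(s_j)+n-i+1\le n.\tag{12}$$
The gradient of $f$ has the same form, with $q_n$, sums over $j\le n$, $u_{n+1}=0$, and no term $n-i+1$.

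Call $x$ *$i$-blind* if $|a_i|\le\rho h_i$ and $|a_j|\le\theta h_i/2$ for all $j>i$.

**Lemma 5 (Regularity).** *The function $f$ is convex, nonnegative and $14\sqrt n$-smooth. It vanishes at a point of norm at most $3n$.*

**Lemma 6 (Later directions are hidden).** *If $x$ is $i$-blind, then $\nabla f(x)=\nabla f_i(x)$ and $f(x)\ge c(n-i+1)/2$.*

**Lemma 7 (The current direction gives a weak signal).** *If $|a_i|\le\rho h_i$, then $\|\nabla f_i(x)-\nabla f_{i-1}(x)\|\le5$.*

### C.2 Proof of the Theorems

**Proposition 2.** *Let $0<\gamma\le\sigma/(160\sqrt{nE})$, $B'>0$ and $d\ge CR^3\log(2KT)$. Draw $u_1,\dots,u_n$ uniformly among orthonormal systems, and let*
$$F(w)=\frac{\gamma B'}{3n}f\Big(\frac{3nw}{B'}\Big).$$
*Then $F$ is convex, nonnegative and $(42\gamma n^{3/2}/B')$-smooth, and it vanishes at a point of norm at most $B'$. Under Assumption 3, every algorithm has $F(\hat w)\ge\gamma B'/(12\sqrt n)$ with probability at least $1/2$.*

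*Proof.* The first claims follow from Lemma 5. We use the coordinates $x=3nw/B'$, in which an answer is $\gamma\nabla f(x)+\xi$. We may assume $d\ge2n$.

Consider an auxiliary run in which queries of round $i$ are answered by $\gamma\nabla f_i(x)+\xi$, with the same seed and noise. Suppose that, in this run, every query of round $i$ is $i$-blind for each $i$, and the output is $(R+1)$-blind. By Lemma 6, the true and auxiliary runs then coincide, and the output has $f\ge c(n-R)/2\ge\sqrt n/4$. This is the claimed value. It remains to bound the probability that blindness fails in the auxiliary run.

*Later directions.* The queries of round $i$ depend only on the seed, the noise and $u_1,\dots,u_i$. Given these, each $u_j$ with $j>i$ is uniform on the unit sphere of the range of $P_{i+1}$. Since $\|P_{i+1}x\|\le h_i$, (F4) gives
$$\mathbb P(|a_j|>\theta h_i/2)\le2e^{-d\theta^2/16}$$
for each query. Likewise, for the output and each $j\ge R+1$, we have $|a_j|\le\theta h_{R+1}/2$ except with this probability.

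*The current direction.* Fix a round $i$ and an active device. Condition on the seed, on $u_1,\dots,u_{i-1}$, and on all earlier rounds. Then $u_i$ is uniform on the unit sphere of the range of $P_i$. Let $\tau$ be the index of the device's first query with $|a_i|>\rho h_i$, or $\infty$ if there is none. We compare two laws for $u_i$ and the device's answers:

- Under $\mathbb Q$, every answer has mean $\gamma\nabla f_{i-1}$.
- Under $\mathbb P'$, answers have mean $\gamma\nabla f_i$ before query $\tau$, and mean $\gamma\nabla f_{i-1}$ from query $\tau$ on.

The event $\{\tau\le E\}$ has the same probability under $\mathbb P'$ as in the auxiliary run. Under $\mathbb Q$ the queries are independent of $u_i$, so (F4) gives
$$\mathbb Q(\tau\le E)\le2Ee^{-d\rho^2/4}.$$

By Lemma 7, the conditional means under the two laws differ by at most $5\gamma\le\sigma\rho/(4\sqrt E)$ at every step. For Gaussians with covariance $\sigma^2I/d$ whose means differ by $v$, the likelihood ratio has second moment $e^{d\|v\|^2/\sigma^2}$. Conditioning successively on the answers gives
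$$\mathbb E_{\mathbb Q}\big[(\mathrm d\mathbb P'/\mathrm d\mathbb Q)^2\big]\le e^{d\rho^2/16}.$$
By the Cauchy–Schwarz inequality, $\mathbb P'(\tau\le E)\le\sqrt{2E}\,e^{-3d\rho^2/32}$.

*Union bound.* The total failure probability is at most
$$2n(KT+1)e^{-d/(256n^3)}+KR\sqrt{2E}\,e^{-3d/(2048n)}.$$
Since $n\le4R\le4T$, this is at most $1/2$ for large $C$. ∎

We also need the classical statistical bound. Let $F(w)=\frac\mu2\|w-w^*\|^2$, with $w^*$ uniform on $\{\pm D/\sqrt d\}^d$ and $\mu D\le\sigma/\sqrt{KT}$. The answers are equivalent to $KT$ independent draws from $\mathcal N(\mu w^*,\sigma^2I/d)$. Any estimate gets each sign of $w^*$ wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Hence
$$\mathbb EF(\hat w)-F^*\ge\mu D^2/14.\tag{13}$$
In both constructions, a bound on the average over random instances gives a fixed instance with the same bound.

*Proof of Theorem 4.* For the first term, apply (13) with $D=B$ and $\mu=\min\{L,\sigma/(B\sqrt{KT})\}$. For the second, apply Proposition 2 with $B'=B$ and
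$$\gamma=\min\Big\{\frac{LB}{42n^{3/2}},\frac\sigma{160\sqrt{nE}}\Big\}.$$
The expected error is at least
$$\frac12\min\Big\{\frac{LB^2}{504n^2},\frac{\sigma B}{1920n\sqrt E}\Big\}.$$
Use $n\le4R$ and $R\sqrt E=\sqrt{RT}$, and take the worse of the two instances. ∎

*Proof of Theorem 5.* Inequality (13) with $D=\sigma/(\mu\sqrt{KT})$ gives $\Omega(\sigma^2/(\mu KT))$.

Next take $F$ from Proposition 2 with $\gamma=\sigma/(160\sqrt{nE})$ and $B'=\gamma/(12\mu\sqrt n)\le B$. Let $\tilde F=F+\frac\mu2\|\cdot\|^2$. Its oracle can be simulated from that of $F$, and its smoothness constant is $(504n^2+1)\mu\le8100R^2\mu\le L$.

We have $\tilde F^*\le\mu B'^2/2$. Since $F\ge0$, the minimizer of $\tilde F$ has norm at most $B'$. With probability at least $1/2$,
$$\tilde F(\hat w)\ge\gamma B'/(12\sqrt n)=\mu B'^2.$$
So the expected error is at least $\mu B'^2/4=\Omega(\sigma^2/(\mu RT))$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 4, since Gaussian noise satisfies Assumption 4.

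By (F5), accelerated minibatch SGD has error $O(LB^2/R^2+\sigma B/\sqrt{KT})$. It remains to attain $O(\sigma B/\sqrt{KT}+\ell\sigma B/\sqrt{RT})$. The condition on $T$ gives $b\ell LB^2/T\le\sigma B/\sqrt{KT}$. There are three cases.

- If $R=1$, use (F5) on one device.
- If $E<8\ell bR$, then $LB^2/R^2\le8b\ell LB^2/T$, so minibatch SGD suffices.
- Otherwise use Theorem 1 or 2, dropping one local step if $E$ is odd. ∎

### C.3 Deferred Proofs of Key Lemmas

*Proof of Lemma 5.* The map $(t,q)\mapsto q\psi(t/q)$ is jointly convex for $q>0$. It is nondecreasing in $q$ because $\chi\ge0$. Since $q_n$ is convex, so is $f$.

Write $q=q_n$ and $s_j=t_j/(cq)$. Since $\sum_jt_j=a_1$,
$$f=cq\sum_{j=1}^n(\psi(s_j)-s_j)\ge0.\tag{14}$$
Let $x^*=3c\sum_j(n+1-j)u_j$. Then $\|x^*\|\le3n$ and every $t_j$ equals $3c$. Choosing $z_j=a_j$ gives $q(x^*)\le1+3c\theta n(n+1)/2\le2$. So every $s_j\ge3/2$, and $f(x^*)=0$.

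For smoothness, differentiate the locally Lipschitz map $\nabla f$ along a line traversed at unit speed. Almost everywhere, the derivative is
$$\sum_j\psi''(s_j)\,\dot s_j\,(u_j-u_{j+1}-cs_j\nabla q)+c\sum_j\chi(s_j)\,(\nabla q)^{\boldsymbol\cdot},\qquad\dot s_j=\frac{\dot t_j-cs_j\dot q}{cq}.$$
Only indices with $s_j\in[\frac12,\frac32]$ contribute to the first sum. Over those indices, the vector $(\dot s_j)$ has norm at most $(2+\frac32c\sqrt n)/c=\frac72\sqrt n$. So the first sum has norm at most $(2+\frac32c\sqrt n)\cdot\frac72\sqrt n=\frac{49}4\sqrt n$. The second has norm at most $cn=\sqrt n$. ∎

*Proof of Lemma 6.* Since $|a_i|\le\rho h_i$, we have $q_i\ge h(e_i)\ge h_{i+1}\ge h_i/2$. For $j>i$,
$$|\langle u_j,e_i\rangle|=|a_j|\le\theta h(e_i).$$
So the minimizer that defines $q_i$, padded with zeros, satisfies (11) for $q_n$. Hence $q_n$ and $q_i$ have the same value and gradient at $x$.

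For $j\ge i$ we have $t_j\le\frac32\rho h_i\le3\rho q_i<cq_i/2$. Thus $s_j<1/2$, so $\psi'(s_j)=0$ and $\chi(s_j)=1$. The gradient claim follows from (12). Each such $j$ contributes at least $c/2$ to (14), which gives the value claim. ∎

*Proof of Lemma 7.* We first compare the two walls. As in the previous proof, $q_i\ge h_i/2$. Setting $z_i=0$ in the minimizer for $q_i$ raises the objective by at most $|z_i|\le\rho h_i$. Hence
$$q_i\le q_{i-1}\le(1+2\rho)q_i.\tag{15}$$

Normalizing the vectors $(1,e)$ and $(1,e')$ shows that $\|\nabla h(e)-\nabla h(e')\|\le2\|e-e'\|/h(e)$. By (11),
$$\|e_i-P_{i+1}x\|\le\sqrt n\,\theta h(e_i),\qquad\|e_{i-1}-P_ix\|\le\sqrt n\,\theta h(e_{i-1}).$$
Also $\|P_ix-P_{i+1}x\|\le\rho h_i$. Therefore
$$\|\nabla q_i-\nabla q_{i-1}\|\le4\sqrt n\,\theta+2\rho=\frac1n+\frac c4\le c.\tag{16}$$

If $i=1$, then $\nabla f_1-\nabla f_0=-u_1+nc(\nabla q_1-\nabla q_0)$, which has norm at most $2$.

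Now let $i\ge2$. The functions $\psi'$ and $\chi$ are constant for $s\le1/2$. For $s>0$, they are Lipschitz in $\log s$ with constants $3/2$ and $9/4$. By (15), replacing $q_{i-1}$ by $q_i$ changes each $\psi'(s_j)$ by at most $3\rho$, and each $\chi(s_j)$ by at most $9\rho/2$. The difference of the two gradients (12) has four parts:

- The terms $j\le i-2$ of the first sum contribute at most $2\sqrt n\cdot3\rho=3/4$.
- The term $j=i-1$ contributes at most $\sqrt2$.
- The change in $m_i$ contributes at most $c(9n\rho/2+1)\le17/16$.
- By (16), the change in $\nabla q_i$ contributes at most $cn\cdot c=1$.

Their sum is less than $5$. ∎

## References

Ahn, S., Korattikara, A., and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

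Chaudhari, P., et al. (2017). Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146.

Douillard, A., et al. (2023). DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.

Durmus, A., Majewski, S., and Miasojedow, B. (2019). Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 20.

Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.

Lan, G. (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*, 133.

Li, T., Sahu, A. K., Zaheer, M., Sanjabi, M., Talwalkar, A., and Smith, V. (2020). Federated optimization in heterogeneous networks. *MLSys*.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

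Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. (2026). The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.

Powers, R. T., and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16.

Qu, Z., Lin, K., Li, Z., Zhou, J., and Zhou, Z. (2023). A unified linear speedup analysis of federated averaging and Nesterov FedAvg. *JAIR*, 78:1143–1200.

Spiridonoff, A., Olshevsky, A., and Paschalidis, I. (2021). Communication-efficient SGD: From local SGD to one-shot averaging. *NeurIPS*.

Wang, J., Wang, W., and Srebro, N. (2017). Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.

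Woodworth, B., et al. (2020). Is local SGD better than minibatch SGD? *ICML*.

Woodworth, B., and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Yuan, H., and Ma, T. (2020). Federated accelerated stochastic gradient descent. *NeurIPS*.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170.
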